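# Repairing the knockoff+ threshold from signs and ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

The knockoff+ threshold uses negative scores as controls for positive ones, so it does not need a known null distribution. Zhang (2026) showed that it can fail under positive regression dependence on a subset (PRDS), and that no deterministic monotone function of the two tail counts repairs it. Randomized rules, nonmonotone rules, and rules that read the whole sequence of counts were left open. We study all procedures based on the signs of the scores and the order of their magnitudes.

Neither positive dependence nor Gaussianity alone permits a repair. A rule with false discovery rate (FDR) at most $\alpha$ under PRDS has power at most $(1+\pi)\alpha$ in every independent two-group model with signal fraction $\pi$ and monotone likelihood ratio. A rule valid for all Gaussian correlation matrices rejects with probability at most $4\alpha$ on every input with distinct nonzero magnitudes.

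The two assumptions together do permit a repair. One extra check on the sequence of counts gives finite-sample FDR control for equal-variance Gaussian scores with arbitrary means and arbitrary unknown nonnegative correlations. With $k$ signals among $m$ scores, zero null means, and largest correlation eigenvalue $d$, the check loses no power asymptotically when $d\ll k\ll m$. In the worst case, every valid rule of this type needs a number of signals of order $d$. Our constants are explicit but too large for routine use.

*Keywords*: False discovery rate, Knockoff+, PRDS, Signed ranks, Anti-concentration.

## 1 Introduction

Suppose that each of many hypotheses comes with a score, and that a null score is symmetric about zero but otherwise has an unknown distribution. We cannot compute $p$-values. We can still count the scores below $-t$ and use that count to estimate the number of null scores above $t$. The knockoff+ threshold does this, and it controls the FDR when the null signs are conditionally independent fair coins [4].

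Dependence breaks this argument. Zhang [17] gave PRDS models and equicorrelated Gaussian models in which the FDR approaches one half, and Gaussian models with opposing loadings in which it approaches one. Proposition 7 of that paper rules out corrections that are deterministic and monotone in the two current counts. The repairs given there require outside information, such as calibration data or the covariance matrix.

The scores contain more than two counts, however. Shared noise that pushes the largest scores to one side may also disturb the signs of the smaller scores. A procedure could look for that disturbance before trusting its controls. This suggests the following question.

> Can the full sequence of signs tell us when the knockoff+ threshold is safe to use?

The answer depends on the model. General positive dependence can imitate genuine signals, and so can Gaussian dependence with correlations of both signs. Nonnegative Gaussian correlation leaves a trace in the signs, and the trace is strong enough to restore FDR control.

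### 1.1 A first look at the results

Call a procedure a *signed-rank rule* if it uses only the signs of the scores and the order of their magnitudes. It may be randomized and need not be monotone. Fix $\alpha<1/4$, and require FDR at most $\alpha$ throughout one of three classes. We then measure power in an easy case: independent Gaussian scores with strong signals whose number diverges and whose fraction vanishes. Corollary 2 gives the following comparison.

| Class on which FDR control is required | Best power of a signed-rank rule |
|---|---|
| PRDS $p$-values with uniform nulls | $\alpha+o(1)$ |
| Unit-variance Gaussian scores, arbitrary correlations | at most $4\alpha$ |
| Unit-variance Gaussian scores, nonnegative correlations | $1-o(1)$ |

The first row extends the impossibility result of [17] to all three kinds of rule that it left open. The third row shows that this impossibility stops short of Gaussian PRDS models.

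The rule behind the third row is simple. Order the scores by decreasing magnitude, add up their signs one at a time, and let $K$ be the largest absolute value of the running total. Report the knockoff+ discoveries only if there are at least $\lambda K^2/m$ of them. The resulting FDR is at most the nominal level plus a term that depends only on $\lambda$ and vanishes as $\lambda\to\infty$. The correlations must be nonnegative, but they may be arbitrarily large.

### 1.2 Relationship with earlier work

Under independence, Arias-Castro and Chen [2] showed that null symmetry suffices for first-order optimal multiple testing in sparse location models. Other work on unknown nulls includes [14, 16]. When the null margin is known, the Benjamini–Hochberg procedure is valid under PRDS [6], and it has dimension-free FDR bounds for arbitrary Gaussian correlations [15]. That procedure uses the numerical $p$-values and is not a signed-rank rule.

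Existing guarantees for mirror-type thresholds assume weak dependence among the null scores [9], or bound the conditional sign probabilities [5, 13, 17]. Our rule tests for weak dependence on the same scores that it selects from, and its guarantee covers the case in which dependence is strong.

The idea that the bulk of the scores reveals the effect of correlation on the tails is due to Efron [10]. Azriel and Schwartzman [3] relate the mean-square error of the empirical distribution to the average absolute correlation. We need a lower bound on the fluctuations that holds with high probability and for arbitrary means. The statistic $K$ is the classical Smirnov–Butler statistic for symmetry [7].

Our PRDS construction adapts the two-state mixture of [17, Proposition 4]. The new step is to make one state coincide exactly with a prescribed alternative.

## 2 Thresholds and signed-rank rules

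Let $W_1,\ldots,W_m$ be scores, let $\mathcal H_0$ be the set of nulls, and let $\mathcal H_1$ be its complement. For a rejection set $\widehat{\mathcal R}$, put

$$
\operatorname{FDR}=\mathbb E\frac{|\widehat{\mathcal R}\cap\mathcal H_0|}{|\widehat{\mathcal R}|\vee1},
\qquad
\operatorname{Power}=\mathbb E\frac{|\widehat{\mathcal R}\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.
$$

Power is at most $\mathbb P(\widehat{\mathcal R}\ne\varnothing)$. When all hypotheses are null, the FDR equals this probability.

Define

$$
N_+(t)=\#\{i:W_i\ge t\},\qquad N_-(t)=\#\{i:W_i\le-t\},\qquad N(t)=N_+(t)+N_-(t),
$$

and let $V(t)=\#\{i\in\mathcal H_0:W_i\ge t\}$. At nominal level $q\in(0,1)$, the knockoff+ threshold $\widehat t$ is the smallest nonzero observed magnitude $t$ with

$$
1+N_-(t)\le qN_+(t).
$$

Its rejection set is $\widehat{\mathcal R}_q=\{i:W_i\ge\widehat t\}$, which is empty if no magnitude qualifies. For $p$-values, we use the scores $W_i=1/2-P_i$.

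The *signed ranks* of $W$ record the sign of each $W_i$ and the rank of each $|W_i|$. A signed-rank rule is a function of the signed ranks and of independent randomness. This includes every rule that chooses a cutoff from the sequence of pairs $(N_+,N_-)$ at the successive observed magnitudes. Applying a common odd, strictly increasing map to the scores does not change the output of such a rule.

A vector of $p$-values is PRDS if $\mathbb P(P\in D\mid P_i=u)$ is nondecreasing in $u$ for each null $i$ and each increasing set $D$. A joint density $F$ is multivariate totally positive of order two (MTP$_2$) if

$$
F(x\vee y)F(x\wedge y)\ge F(x)F(y)\qquad\text{for all }x,y.
$$

MTP$_2$ implies PRDS [6, 12]. We write $\phi$, $\Phi$, and $\overline\Phi=1-\Phi$ for the standard normal density, distribution function, and upper tail.

## 3 No repair under PRDS alone

Consider the following two-group model. Each hypothesis is independently nonnull with probability $\pi\in(0,1)$. Given the labels, the scores are independent, with density $f_0$ under the null and $f_1$ otherwise. Assume that $f_0$ is positive and symmetric and that $f_1/f_0$ is nondecreasing. Gaussian scores with a positive mean shift are an example.

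Let $\mathbb Q$ denote this model. Its scores are independent with common density $f=(1-\pi)f_0+\pi f_1$, and

$$
\frac12\le p_+:=\mathbb Q(W_1>0)\le\frac{1+\pi}{2}.
$$

**Theorem 1 (The exact limit under positive dependence).** *Let $\alpha\in(0,1/2]$. Suppose that a procedure, possibly randomized, has FDR at most $\alpha$ under every exchangeable all-null law with a positive MTP$_2$ density and a symmetric margin. Then, for every two-group model as above,*

$$
\mathbb Q(\widehat{\mathcal R}\ne\varnothing)\le2p_+\alpha\le(1+\pi)\alpha. \tag{1}
$$

*For a signed-rank rule, it is enough to assume FDR control for exchangeable all-null PRDS vectors of uniform $p$-values with a positive density on $(0,1)^m$.*

*The first inequality in (1) is attained by a signed-rank rule that has FDR at most $\alpha$ whenever the null margins are symmetric.*

The first assertion is not restricted to signed-rank rules. It covers any procedure that must work for an unknown symmetric margin.

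*Proof.* We construct an all-null law that contains the score distribution of $\mathbb Q$ as a mixture component. Put

$$
g(w)=\frac{f(|w|)}{2p_+},\qquad \omega(w)=\frac{f(w)}{f(|w|)}.
$$

Then $g$ is a symmetric density. The ratio $L=f/f_0$ is positive and nondecreasing, and $\omega(w)=L(w)/L(|w|)$. Hence $\omega$ is nondecreasing with values in $(0,1]$.

Fix $c\in(0,1)$ and let $\theta=c/(2p_+)<1$. Since $\theta f=c\omega g$, the function

$$
f_*=\frac{(1-c\omega)g}{1-\theta}
$$

is a positive density, and $\theta f+(1-\theta)f_*=g$. The joint density

$$
F(w)=\theta\prod_{i=1}^m f(w_i)+(1-\theta)\prod_{i=1}^m f_*(w_i) \tag{2}
$$

is therefore positive and exchangeable, with every margin equal to $g$. Declare all hypotheses null under $F$.

To check MTP$_2$, note that $f/f_*$ is a positive multiple of $\omega/(1-c\omega)$ and so is nondecreasing. With $s(w)=\sum_i\log\{f(w_i)/f_*(w_i)\}$,

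$$
\log F(w)=\sum_i\log f_*(w_i)+\log\{1-\theta+\theta e^{s(w)}\}.
$$

The first term contributes equally to $\log F(x\vee y)+\log F(x\wedge y)$ and to $\log F(x)+\log F(y)$. The second is a convex function of $s(w)$. The numbers $s(x)$ and $s(y)$ lie between $s(x\wedge y)$ and $s(x\vee y)$, and the two pairs have the same sum. Convexity now gives the MTP$_2$ inequality.

By (2), the FDR under $F$ is at least $\theta\,\mathbb Q(\widehat{\mathcal R}\ne\varnothing)$. Letting $c\uparrow1$ proves (1).

For the second assertion, let $G$ be the distribution function of $g$ and set $P_i=1-G(W_i)$. These $p$-values are exchangeable and uniform. Their density is positive and MTP$_2$, because the same decreasing map is applied to every coordinate. The scores $1/2-P_i$ have the same signed ranks as $W$, so the preceding argument applies.

Finally, consider the rule that rejects all hypotheses with probability $2\alpha\,\#\{i:W_i>0\}/m$ and otherwise rejects none. Under $\mathbb Q$ it rejects with probability $2p_+\alpha$. In any fixed configuration with null fraction $\pi_0$ and symmetric null margins, its FDR is at most

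$$
2\alpha\pi_0\left(\frac{\pi_0}{2}+1-\pi_0\right)=\alpha\pi_0(2-\pi_0)\le\alpha. \qquad\square
$$

The rule that attains the bound makes no use of positive dependence. By the measure in (1), assuming PRDS is no better than allowing arbitrary dependence.

**Remark 1 (Near-total failure in moderate dimension).** The same mechanism raises the PRDS lower bound in [17] from one half to one. Fix $\gamma\in(0,1/2)$. With probability $1-\gamma$, draw all $p$-values independently and uniformly from $(0,1-\gamma)$. Otherwise draw them independently and uniformly from $(1-\gamma,1)$. This vector is exchangeable and PRDS, with uniform margins. In the first state there are no controls above $1-\gamma$, so the all-null FDR of knockoff+ is at least

$$
(1-\gamma)\,\mathbb P\left\{\operatorname{Bin}\left(m,\frac{\gamma}{1-\gamma}\right)\ge\frac1q\right\}.
$$

This tends to one if $\gamma\to0$ and $m\gamma\to\infty$. At $q=0.1$, $m=1000$, and $\gamma=0.02$, a Chernoff bound shows that it exceeds $0.96$.

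## 4 No signed-rank repair under Gaussianity alone

When loadings may have either sign, one Gaussian factor can prescribe all the signs and a second can prescribe all the ranks.

**Proposition 1 (Every signed-rank pattern is likely under some Gaussian null).** *Suppose that a signed-rank rule has FDR at most $\alpha$ under $N_m(0,\Sigma)$ for every positive-definite correlation matrix $\Sigma$. On every input with distinct nonzero magnitudes, it makes a rejection with probability at most $4\alpha$. In particular, if $\alpha<1/4$, a deterministic rule never rejects on such an input.*

*Proof.* Let $s_i$ be the signs of the input and $r_i$ the ranks of its magnitudes, in increasing order. For independent standard normal variables $Z,Z',Z_1,\ldots,Z_m$ and $\tau>0$, set

$$
W_i=s_i\,\frac{Z+\tau r_iZ'+\tau^2Z_i}{\sqrt{1+\tau^2r_i^2+\tau^4}}.
$$

The covariance of $W$ is a positive-definite correlation matrix. As $\tau\downarrow0$, we have $s_iW_i=Z+\tau r_iZ'+O(\tau^2)$ almost surely. On $\{Z>0,Z'>0\}$, the vector $W$ therefore has the prescribed signed ranks for all sufficiently small $\tau$. This event has probability $1/4$. If the rule rejects on the input with probability $\varphi$, Fatou's lemma gives $\varphi/4\le\alpha$. $\square$

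## 5 Why nonnegative Gaussian correlation is visible

We now impose both restrictions.

**Assumption 1 (Nonnegative Gaussian dependence).** The scores are $W_i=h(X_i)$, where $h$ is odd and strictly increasing and

$$
X\sim N_m(\mu,\Sigma),\qquad \Sigma_{ii}=1,\qquad \Sigma_{ij}\ge0.
$$

The null set is $\mathcal H_0=\{i:\mu_i\le0\}$. The map $h$, the vector $\mu\in\mathbb R^m$, and the possibly singular matrix $\Sigma$ are all unknown.

This class contains the equicorrelated models in which the FDR of knockoff+ tends to one half [17, Theorem 1]. Since we use only signed ranks, we take $W=X$ in all proofs and write $\xi=X-\mu$.

Our diagnostic is the largest imbalance between the two tails,

$$
K=\max_{t>0}|N_+(t)-N_-(t)|.
$$

To describe what it measures, group the coordinates by the size of their means:

$$
J_j=\{i:j\le|\mu_i|<j+1\},\quad j=0,1,\ldots,
\qquad
\sigma^2=\max_j\sum_{i,i'\in J_j}\Sigma_{ii'}.
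$$

Note that $\sigma\ge1$. Gebelein's inequality [11] states that square-integrable functions of two jointly normal variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value. Under Assumption 1, it gives, for every index set $J$,

$$
\operatorname{Var}\Big\{\sum_{i\in J}u_i(X_i)\Big\}
\le\max_{i\in J}\operatorname{Var}\{u_i(X_i)\}\sum_{i,i'\in J}\Sigma_{ii'}. \tag{3}
$$

Thus $\sigma$ bounds the fluctuations of the tail counts from above. The next lemma shows that the observed $K$ is rarely much smaller than $\sigma$.

**Lemma 1 (Correlation forces an imbalance).** *Under Assumption 1, for all $x>0$ and $z\ge1$,*

$$
\mathbb P(K\le x\sigma)\le3zx+2\overline\Phi(z).
$$

*Proof.* Let $J=J_j$ attain the maximum defining $\sigma$. The interval $I=((j-z)\vee0,\;j+1+z)$ has length at most $3z$. Let $\psi$ be the odd, nondecreasing function

$$
\psi(u)=\int_0^u\mathbf 1\{|v|\in I\}\,dv,
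$$

and put

$$
T=\sum_{i=1}^m\psi(X_i)=\int_I\{N_+(t)-N_-(t)\}\,dt.
$$

Then $|T|\le3zK$.

The variable $Z=\sigma^{-1}\sum_{i\in J}\xi_i$ is standard normal. Let $\beta_i=\operatorname{Cov}(X_i,Z)$. Nonnegative correlation gives $\beta_i\ge0$ for every $i$, and $\sum_{i\in J}\beta_i=\sigma$. The residual $Y=X-\beta Z$ is independent of $Z$.

For fixed $Y$, the function $T_Y(s)=\sum_i\psi(Y_i+\beta_is)$ is continuous, piecewise linear, and nondecreasing. Apart from finitely many points, its derivative is

$$
T_Y'(s)=\sum_{i=1}^m\beta_i\mathbf 1\{|Y_i+\beta_is|\in I\}.
$$

For $c>0$, the set $\{s:|T_Y(s)|\le c\}$ is an interval on which $T_Y$ rises by at most $2c$. Therefore

$$
\sum_{i=1}^m\beta_i\,\mathbb P(|T|\le c,\ |X_i|\in I)
=\mathbb E\int\mathbf 1\{|T_Y(s)|\le c\}\,T_Y'(s)\phi(s)\,ds
\le\frac{2c}{\sqrt{2\pi}}\le c.
$$

For $i\in J$, we have $\mathbb P(|X_i|\notin I)\le\mathbb P(|\xi_i|\ge z)=2\overline\Phi(z)$. Dropping the nonnegative terms with $i\notin J$ gives

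$$
\sigma\{\mathbb P(|T|\le c)-2\overline\Phi(z)\}\le c.
$$

Take $c=3zx\sigma$. $\square$

The signals cannot cancel the imbalance, because no coordinate moves against $Z$. This step fails with opposing loadings.

## 6 A gated threshold

For $\lambda>0$, define the *gated knockoff+ rule* by

$$
\widehat{\mathcal R}_{q,\lambda}=
\begin{cases}
\widehat{\mathcal R}_q,&|\widehat{\mathcal R}_q|\ge\lambda K^2/m,\\
\varnothing,&\text{otherwise}.
\end{cases} \tag{4}
$$

It is deterministic and uses only the sequence of counts. It is not monotone. If every score is positive, then $K=m$, and the rule reports nothing when $\lambda>1$. Some such caution is unavoidable, since nearly perfect equicorrelation makes all null scores positive with probability close to one half.

### 6.1 FDR control

**Theorem 2 (Uniform validity under nonnegative Gaussian correlation).** *Let $\lambda\ge3$ be large enough that*

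$$
\varepsilon_\lambda:=7\left(\frac{\log\lambda}{\lambda}\right)^{1/6}\le\frac12.
$$

*Under Assumption 1, with probability at least $1-\varepsilon_\lambda$,*

$$
V(t)\le N_-(t)+\varepsilon_\lambda\left\{N(t)+\frac{\lambda K^2}{m}\right\}
\qquad\text{for every }t>0. \tag{5}
$$

*Consequently, for every $m$ and every $q\in(0,1)$, the rule (4) satisfies*

$$
\operatorname{FDR}\le q+4\varepsilon_\lambda. \tag{6}
$$

*Proof idea.* Put $y=m\overline\Phi(t)$ and $D=\sigma^2/m$. By (3), the false discoveries exceed the controls by at most about $\sqrt{Dy}$. Whatever the means are, $N(t)$ is at least $y$ minus an error of the same order. The controls are therefore reliable once $N(t)$ is much larger than $D$. Lemma 1 lets us replace the unknown $D$ by a multiple of $K^2/m$. Appendix A gives the complete proof.

For a target $\alpha$, choose $\lambda$ with $4\varepsilon_\lambda<\alpha$ and run at $q=\alpha-4\varepsilon_\lambda$. This gives finite-sample control with parameters that do not depend on $m$, $\mu$, $\Sigma$, or $h$. Alternatively, keeping $q=\alpha$ and letting $\lambda\to\infty$ at any rate gives FDR at most $\alpha+o(1)$ uniformly over Assumption 1.

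### 6.2 Power

In the rest of this section, $\mu$ has $k\ge1$ positive entries and all its other entries are zero. Let $d\in[1,m]$ be an upper bound on the largest eigenvalue of $\Sigma$. Independent scores have $d=1$. Independent blocks of size at most $d$ satisfy the bound whatever the correlations within blocks.

**Theorem 3 (The cost of the gate).** *In this setting, under Assumption 1, for every $q\in(0,1)$ and $\lambda>0$,*

$$
\operatorname{Power}(\widehat{\mathcal R}_{q,\lambda})
\ge\operatorname{Power}(\widehat{\mathcal R}_q)
-\sqrt\lambda\left(\sqrt{\frac km}+16\sqrt{\frac dk}\right). \tag{7}
$$

*Proof.* Let $K_0$ be the statistic $K$ computed from the null scores alone. Then $K\le k+K_0$, and Appendix B shows that $\mathbb EK_0\le16\sqrt{md}$. When the gate discards $\widehat{\mathcal R}_q$, that set has fewer than $\lambda K^2/m$ elements. The fraction of signals lost is therefore at most

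$$
\min\left\{1,\frac{\lambda K^2}{mk}\right\}\le K\sqrt{\frac{\lambda}{mk}}.
$$

Taking expectations proves (7). $\square$

No condition on signal strength enters (7). The loss vanishes whenever $\lambda d\ll k\ll m/\lambda$.

**Corollary 1 (Power at the sparse detection boundary).** *Fix $\alpha\in(0,1)$, set $q=\alpha/2$, and fix $\lambda\ge3$ with $\varepsilon_\lambda\le\alpha/8$. The rule (4) has FDR at most $\alpha$ under Assumption 1 for every $m$. Suppose further that the null means are zero, $k/m\to0$, $k/d\to\infty$, and, for a fixed $b\in\mathbb R$,*

$$
\mu_i\ge\sqrt{2\log(m/k)}+b\qquad(i\in\mathcal H_1).
$$

*Then $\liminf\operatorname{Power}\ge\Phi(b)$.*

*Proof.* The FDR bound is (6). Put $t=\sqrt{2\log(m/k)}$. Since all means are nonnegative,

$$
\mathbb EN_-(t)\le m\overline\Phi(t)\le\frac{k}{t\sqrt{2\pi}}=o(k).
$$

Every signal with $\xi_i\ge-b$ has $X_i\ge t$. The number of such signals has mean $k\Phi(b)$ and, by (3), variance at most $kd=o(k^2)$. Also $k\to\infty$. Hence $1+N_-(t)\le qN_+(t)$ with probability tending to one. On this event, the smallest observed magnitude at least $t$ also passes, so $\widehat{\mathcal R}_q$ contains all these signals. Its power is at least $\Phi(b)-o(1)$, and Theorem 3 completes the proof. $\square$

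The value $\Phi(b)$ is the sharp benchmark of Abraham, Castillo, and Roquain [1, Theorem 3]. Their result concerns sparsity-preserving procedures for independent Gaussian scores with a known null distribution and signals of either sign.

We can now justify the table in the introduction.

**Corollary 2 (The three classes compared).** *Fix $\alpha\in(0,1/4)$. In the two-group model, take null law $N(0,1)$ and nonnull law $N(\nu,1)$, with*

$$
\pi\to0,\qquad m\pi\to\infty,\qquad \nu-\sqrt{2\log(1/\pi)}\to\infty.
$$

*The largest power of a signed-rank rule is*

1. *$\alpha+o(1)$, if its FDR must be at most $\alpha$ for all PRDS $p$-values with uniform nulls;*
2. *at most $4\alpha$, if its FDR must be at most $\alpha$ for all unit-variance Gaussian scores;*
3. *$1-o(1)$, if its FDR must be at most $\alpha$ under Assumption 1.*

*Proof.* Theorem 1 gives the upper bound in part 1. The rule attaining (1) has power at least $2p_+\alpha-(1-\pi)^m\ge\alpha-o(1)$. Part 2 follows from Proposition 1. For part 3, condition on the labels. With probability tending to one, $m\pi/2\le k\le2m\pi$. Along every sequence of such configurations, Corollary 1 applies with $d=1$ and any fixed $b$. $\square$

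**Remark 2 (Comparison with calibration from a known covariance).** Let the scores form $m/2$ independent pairs with fixed correlation $\rho\in(0,1)$, so that $d=1+\rho$. The Gaussian calibration in [17, Corollary 8] uses a centered draw $\xi$ and the log-odds

$$
\ell_i=\frac{2\rho|\xi_i|\xi_{i'}}{1-\rho^2},
$$

where $i'$ is the partner of $i$. It divides the level either by an upper quantile of $\max_ie^{\ell_i}$ or by the mean of $1\vee\max_{i:\xi_i<0}e^{\ell_i}$.

Take $x^2=c\log m$ with $0<c<1-\rho$. A given pair has $\xi_i\le-x$ and $\xi_{i'}\ge x$ with probability $m^{-c/(1-\rho)+o(1)}$, so some pair does with probability tending to one. Both divisors are therefore at least $m^{2\rho/(1+\rho)-o(1)}$. The calibrated threshold cannot report a nonempty set of smaller size. Corollary 1 needs only $k\to\infty$ and $k=o(m)$ for signals of the stated strength, and its rule does not use $\Sigma$.

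### 6.3 How many signals are needed

If $k\ge1/q$, the power of knockoff+ tends to one as the signal means grow. By Theorems 2 and 3, for each target level and each desired power below one, there is a constant $C$ such that sufficiently strong signals are found whenever $Cd\le k\le m/C$. The requirement that $k$ be at least of order $d$ cannot be removed, even if $d$ is known.

**Proposition 2 (Order $d$ signals are necessary).** *Let $d$ be an integer dividing both $k$ and $m$, with $1\le k\le m$. Let $\mathcal C$ be the set of positive-definite correlation matrices with nonnegative entries and largest eigenvalue at most $d$. Suppose that a signed-rank rule has FDR at most $\alpha$ under $N_m(0,\Sigma)$ for every $\Sigma\in\mathcal C$. For all $M,\eta>0$, there are $\Sigma\in\mathcal C$ and a mean vector with exactly $k$ nonzero entries, each at least $M$, for which*

$$
\operatorname{Power}\le2^{k/d}\alpha+\eta.
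$$

*Proof.* Split the coordinates into $m/d$ blocks of size $d$, and choose a uniformly random set $S$ of $k/d$ blocks. For coordinate $r$ of block $j$, set

$$
X_{jr}=\nu\mathbf 1\{j\in S\}+\sqrt{1-\tau^2}\,Z_j+\tau Z_{jr},
$$

where $0<\tau<1$ and all the $Z$ variables are independent standard normals. Given $S$, the covariance belongs to $\mathcal C$.

First take $\nu=0$ and let $\tau\downarrow0$. The signed ranks converge in law to the following distribution $\mathbb P_0$. The blocks occupy consecutive ranks in uniformly random order, each block has one independent fair sign, and the orders within blocks are independent and uniform. There are only finitely many signed-rank patterns, so the rule rejects with probability at most $\alpha$ under $\mathbb P_0$.

Now let $\nu\to\infty$ and $\tau\downarrow0$. The limit is $\mathbb P_0$ conditioned on the $k/d$ leading blocks being positive. That event has probability $2^{-k/d}$, so the limiting rejection probability is at most $2^{k/d}\alpha$. Choose $\nu\ge M$ and $\tau$ so that the rejection probability is within $\eta$ of its limit. Some fixed $S$ has rejection probability no larger than the average over $S$. $\square$

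## 7 Implications and discussion

Under PRDS alone, the dependence that makes the null margins symmetric can be confined to a rare state. In the common state, the scores have exactly the law of an independent sample containing signals, so no diagnostic can help. Nonnegative Gaussian correlation cannot be confined in this way. If it is strong enough to distort a large tail count, it unbalances the sequence of signs on most realizations. The scores then supply enough information about their own dependence to control the FDR.

The repair has limits. It requires a common transformation $h$ and equal variances. Its power bound is uninformative when $d$ is comparable to $m$, as under fixed equicorrelation, and the bound on the loss does not vanish for a fixed positive fraction of signals. The constants are also large: Theorem 2 requires $\lambda>10^8$. We have shown that a repair exists and that it needs the optimal order of strong signals, but we have not found a practical value of $\lambda$.

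Two questions remain open. One is the best rate that can replace $\varepsilon_\lambda$ in (6). The other is whether a different gate, valid under Assumption 1, can retain the full power of knockoff+ for a fixed fraction of independent signals.

## Appendix A Proof of Theorem 2

We first treat one threshold at a time. Write $v(t)=\mathbb EV(t)=\sum_{i\in\mathcal H_0}\overline\Phi(t-\mu_i)$. Since $\phi(u-\mu_i)\le\phi(u)$ for $u\ge0$ and $\mu_i\le0$,

$$
0\le v(s)-v(t)\le m\{\overline\Phi(s)-\overline\Phi(t)\},\qquad 0\le s\le t\le\infty. \tag{8}
$$

**Lemma 2 (Counts at a fixed threshold).** *Under Assumption 1, let $t\ge0$, $p=\overline\Phi(t)$, and $r>0$. With probability at least $1-22\sigma^2p/r^2$,*

$$
V(t)\le v(t)+r,\qquad N_-(t)\ge v(t)-r,\qquad N(t)\ge mp-r.
$$

*Proof.* We use the elementary bound

$$
\overline\Phi(u+w)\le e^{-w^2/2}\,\overline\Phi(u),\qquad u,w\ge0. \tag{9}
$$

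*False discoveries.* A null in $J_j$ has $\mu_i\le-j$, so it exceeds $t$ with probability at most $e^{-j^2/2}p$. Apply (3) within each group and add the standard deviations. This gives

$$
\operatorname{Var}V(t)\le\sigma^2p\Big(\sum_{j\ge0}e^{-j^2/4}\Big)^2\le6\sigma^2p.
$$

*Controls.* Let $V'(t)=\#\{i\in\mathcal H_0:\mu_i-\xi_i\ge t\}$. Since $-\xi$ and $\xi$ have the same law, so do $V'(t)$ and $V(t)$. Each index counted by $V'(t)$ has $X_i\le2\mu_i-t\le-t$. Hence $V'(t)\le N_-(t)$.

*Total count.* Let $s_i=1$ if $\mu_i\ge0$ and $s_i=-1$ otherwise. Put $p_j=\overline\Phi(t-j)\ge p$ and

$$
U=\sum_{j\ge0}\frac p{p_j}\sum_{i\in J_j}\mathbf 1\{s_i\xi_i\ge t-j\}.
$$

An index contributing to $U$ has $s_iX_i=|\mu_i|+s_i\xi_i\ge t$, and its weight is at most one. Thus $U\le N(t)$ and $\mathbb EU=mp$.

Each weighted indicator from $J_j$ has variance $p^2(1-p_j)/p_j$. If $j\le t$, then (9) gives $p/p_j\le e^{-j^2/2}$. If $j>t$, then $p_j\ge1/2$, and (9) gives

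$$
\frac{p(1-p_j)}{p_j}\le2\overline\Phi(t)\overline\Phi(j-t)\le e^{-\{t^2+(j-t)^2\}/2}\le e^{-j^2/4}.
$$

In both cases the variance is at most $pe^{-j^2/4}$. Applying (3) as before,

$$
\operatorname{Var}U\le\sigma^2p\Big(\sum_{j\ge0}e^{-j^2/8}\Big)^2\le10\sigma^2p.
$$

Chebyshev's inequality for $V(t)$, $V'(t)$, and $U$ proves the lemma. $\square$

*Proof of Theorem 2.* Write $\varepsilon=\varepsilon_\lambda$, and set

$$
\gamma=\frac\varepsilon4,\qquad z=\sqrt{2\log(4/\varepsilon)},\qquad x=\frac{\varepsilon}{6z},\qquad a=\frac{\lambda x^2\sigma^2}{m}.
$$

*The observed imbalance.* Since $z\ge1$ and $2\overline\Phi(z)\le e^{-z^2/2}=\varepsilon/4$, Lemma 1 gives

$$
\mathbb P(a\le\lambda K^2/m)\ge1-\frac{3\varepsilon}4. \tag{10}
$$

*A grid of thresholds.* For $l\ge0$, put $A_l=a(1+\gamma)^l$ and $y_l=\min(A_l-a,\,m/2)$. Define $t_l\in[0,\infty]$ by $m\overline\Phi(t_l)=y_l$. Let $E$ be the event that, for every $l\ge0$,

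$$
V(t_l)\le v(t_l)+\gamma A_l,\qquad
N_-(t_l)\ge v(t_l)-\gamma A_l,\qquad
N(t_l)\ge y_l-\gamma A_l.
$$

These inequalities are automatic at $t_0=\infty$. Lemma 2 and $y_l\le A_l$ give

$$
\mathbb P(E^c)\le\sum_{l\ge1}\frac{22\sigma^2}{m\gamma^2A_l}
=\frac{22\sigma^2}{m\gamma^3a}
=\frac{101376\log(4/\varepsilon)}{\lambda\varepsilon^5}.
$$

We have $4/\varepsilon\le\lambda^{1/6}$ and $(\log\lambda)/\lambda=(\varepsilon/7)^6$. Therefore

$$
\mathbb P(E^c)\le\frac{16896}{7^6}\,\varepsilon<\frac\varepsilon4. \tag{11}
$$

*Thresholds between grid points.* Given $t>0$, choose $l$ with $y_l\le m\overline\Phi(t)<y_{l+1}$. Then $t_{l+1}<t\le t_l$, $y_l=A_l-a$, and $y_{l+1}-y_l\le\gamma A_l$. On $E$, monotonicity of the counts and (8) give

$$
V(t)-N_-(t)\le V(t_{l+1})-N_-(t_l)
\le\gamma A_l+\gamma A_{l+1}+\gamma A_l
=\gamma(3+\gamma)A_l.
$$

On the same event,

$$
N(t)+a\ge N(t_l)+a\ge(1-\gamma)A_l.
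$$

Since $\gamma\le1/5$, we have $(3+\gamma)/(1-\gamma)\le4$. Hence $V(t)-N_-(t)\le\varepsilon\{N(t)+a\}$ for all $t>0$ on $E$. Together with (10) and (11), this proves (5).

*The FDR.* Suppose that the gated rule reports $R\ge1$ discoveries. Then

$$
N_-(\widehat t)\le qR,\qquad N(\widehat t)\le2R,\qquad \lambda K^2/m\le R.
$$

When (5) holds, the false discovery proportion is at most $q+3\varepsilon$. Otherwise it is at most one. This proves (6). $\square$

## Appendix B The imbalance of the null scores

We prove the bound $\mathbb EK_0\le16\sqrt{md}$ used in Theorem 3. It is trivial if there are no nulls.

We use the following case of Chen, Dafnis, and Paouris [8, Theorem 1(i)]. If $(X_i)$ is a centered Gaussian vector with unit variances and largest covariance eigenvalue at most $d$, then, for nonnegative measurable functions $F_i$,

$$
\mathbb E\prod_iF_i(X_i)\le\prod_i\{\mathbb EF_i(X_i)^d\}^{1/d}.
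$$

The null scores satisfy these conditions. Let $u$ be a function with $|u|\le1$, $\mathbb Eu(Z)=0$, and $\mathbb Eu(Z)^2\le2^{-j}$ for a standard normal $Z$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E\exp\Big\{\theta\sum_{i\in\mathcal H_0}u(X_i)\Big\}\le\exp(md\theta^22^{-j}),\qquad |\theta|\le1/d. \tag{12}
$$

The rest is a dyadic chaining argument. For a null $i$, the variable $U_i=2\overline\Phi(|X_i|)$ is uniform. For each of the $2^j$ dyadic intervals $I\subseteq(0,1]$ of length $2^{-j}$, put

$$
S_I=\sum_{i\in\mathcal H_0}\operatorname{sign}(X_i)\mathbf 1\{U_i\in I\},
\qquad
C_I=\sum_{i\in\mathcal H_0}\left(\mathbf 1\{U_i\in I\}-2^{-j}\right).
$$

Both sums satisfy (12). Let $j_*=\lfloor\log_2(m/d)\rfloor$. For $0\le j\le j_*$, the choice $\theta=\{2^j/(md)\}^{1/2}$ is admissible. Jensen's inequality gives

$$
\mathbb E\max_{|I|=2^{-j}}|S_I|
\le\frac1\theta\log\sum_{|I|=2^{-j}}\mathbb E\left(e^{\theta S_I}+e^{-\theta S_I}\right)
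\le c_j\sqrt{md},
$$

where $c_j=2^{-j/2}\{1+(j+1)\log2\}$. The same bound holds for $C_I$.

The statistic $K_0$ is the largest absolute sum of null signs over a set $\{i:U_i\le y\}$. Each interval $(0,y]$ is a disjoint union of at most one dyadic interval from each level $0,\ldots,j_*$ and a remainder contained in one interval $I$ of level $j_*$. The remainder contains at most $m2^{-j_*}+|C_I|\le2d+|C_I|$ nulls. Since $\sum_jc_j<11.5$, $\max_jc_j<1.7$, and $d\le\sqrt{md}$,

$$
\mathbb EK_0\le(11.5+1.7+2)\sqrt{md}\le16\sqrt{md}. \qquad\square
$$
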